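\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\prob}[1]{\mathrm{Prob}\left[#1\right]}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tr}[1]{\mathrm{tr}\left(#1\right)}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\title{Initial state interpolation with arbitrary tube feedback in linear stochastic predictive control under symmetric disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic model predictive controller (SMPC) can move its nominal initial state towards the measurement without increasing the probability of leaving a symmetric convex tube, provided that the tube feedback is linear and the disturbances are symmetric and unimodal.
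We determine the price of dropping linear feedback and unimodality.
For linear systems with $n$ states and independent symmetric disturbances, we turn any causal tube feedback, for example a saturated one, into a recursively feasible SMPC that admits every interpolated initial state and respects hard input constraints.
The scheme solves one quadratic program and updates $n+1$ simulated copies of the error.
It leaves any symmetric convex tube with at most $n+1$ times the probability of the original feedback.
In the worst case over this class, with time-varying tubes allowed, this is optimal up to an additive constant: no causal controller guarantees a factor below $n-4$.
For all-or-nothing resets, the optimal factor among randomized controllers is exactly $2$.
For nonnegative even convex risk functions, $n+s$ copies give the factor $1+n/s$.
We also bound the average quadratic cost for static feedbacks under i.i.d. disturbances and a summability condition.
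\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A predictive controller for a system with random disturbances should use each new measurement without invalidating the probability bounds on which it was designed.
Tube-based stochastic model predictive control (SMPC) splits the state into a nominal part, which is optimized online, and an error, which a tube feedback keeps small with high probability.
Moving the nominal state towards the measurement gives the optimizer more freedom, but it also lets the optimizer change the distribution of the error.
In this paper, we ask which tube feedbacks are compatible with this freedom, and how much additional risk it causes.

\subsubsection*{Related work}
The schemes in~\cite{farina2013,hewing2018} initialize the nominal state with either the measurement or the previous prediction.
K\"ohler and Zeilinger~\cite{kohler2022}, and independently Schl\"uter and Allg\"ower~\cite{schluter2022}, admit the whole segment between these points; see also~\cite{schluter2023}.
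Our starting point is~\cite[Prop.~3]{kohler2022}, which extends~\cite[Thm.~3]{hewing2018}: for a linear tube feedback and i.i.d. centrally convex unimodal disturbances, interpolation does not increase the probability of leaving any symmetric convex set.
The proof needs the predicted error to be unimodal, a property that nonlinear feedback destroys.
With Gaussian disturbances, hard input constraints are therefore only covered for stable plants without tube feedback.

Indirect feedback SMPC~\cite{hewing2020} never re-initializes the nominal state.
It accommodates nonlinear tube feedback with sampled tubes~\cite{hewing2019}, nonlinear plants~\cite{kohler2024}, and risk measures~\cite{schiessl2026}, but the fixed initial state can be conservative~\cite{kohler2023}.
For saturated linear feedback, tubes have been derived from Lyapunov functions and Markov's inequality~\cite{karam2026a,karam2026b}.
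Such bounds survive re-initializations that do not increase the Lyapunov function, but they are tied to that certificate.
Reconditioning~\cite{wang2021,bartos2025} starts each prediction at the measurement and re-evaluates probability levels online.
Its convex implementation~\cite{bartos2025} uses Gaussian disturbances and affine policies and excludes hard input constraints.
We are not aware of a result that transfers the tubes of a general nonlinear feedback to a closed loop with an optimized initial state.

\subsubsection*{Contribution}
We consider linear systems with $n$ states, independent symmetric disturbances, symmetric convex tubes, and an arbitrary causal tube feedback.
We write the error as a signed combination of simulated copies of the tube dynamics.
Each copy receives the measured disturbance, multiplied by the sign of its weight.
Whatever the optimizer does, every copy then has exactly the distribution assumed offline.
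This leads to the following results.
\begin{itemize}
\item With $n+1$ copies, the admissible initial states form a polytope that contains the segment of~\cite{kohler2022}. Hard input constraints hold, and the probability of leaving the tube grows at most by the factor $n+1$, both per time step and jointly in time (Prop.~\ref{prop:feasible}, Thm.~\ref{thm:error}).
\item With $n+s$ copies, the expectation of any nonnegative even convex function grows at most by the factor $1+n/s$ (Thm.~\ref{thm:error}).
\item In the worst case over this class, which includes time-varying tubes, no causal controller tolerates interpolation with a factor below $n-4$. For binary resets, the optimal factor among randomized controllers is $2$ (Thm.~\ref{thm:price}).
\end{itemize}
Thus, continuous interpolation and binary resets, which are equally safe in the setting of~\cite{kohler2022}, differ in general by a factor proportional to the state dimension.
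Under further assumptions, we also extend the average cost bound of~\cite{kohler2022} to static nonlinear feedback (Prop.~\ref{prop:performance}).

The construction combines three classical ideas.
Averaging the inputs assigned to the vertices of a polytope is standard in robust control~\cite{gutman1986,langson2004}.
Sign changes of symmetric increments underlie the reflection principle and L\'evy's inequality~\cite{ledoux1991}.
The number of copies comes from the null space argument behind Carath\'eodory's theorem.

\subsubsection*{Outline}
Section~\ref{sec:problem} introduces the scheme and Section~\ref{sec:theory} analyzes it.
Section~\ref{sec:discussion} relates it to existing formulations and Section~\ref{sec:conclusion} concludes.
The lower bound and the cost bound are proved in Appendices~\ref{app:lower} and~\ref{app:performance}.

\subsubsection*{Notation}
We write $\mathbb{I}_{[a,b]}$ for the integers between $a$ and $b$, $\conv$ for the convex hull, and $\supp$ for the indices of the nonzero entries of a vector.
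A set $\mathcal{S}$ is symmetric if $\mathcal{S}=-\mathcal{S}$.
Furthermore, $\mathcal{S}\ominus\mathcal{T}=\{x\,|\,x+\mathcal{T}\subseteq\mathcal{S}\}$ and $\|y\|_W^2=y^\top Wy$.
All feedbacks, selection rules, and risk functions are assumed to be measurable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem setup and proposed SMPC formulation}
\label{sec:problem}
This section states the control problem, the scheme, and two lemmas that take the place of unimodality.

\subsection{Setup}
The plant is
\begin{align}
\label{eq:system}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad x(0)=x_0,
\end{align}
where $x(k)\in\mathbb{R}^n$ is measured and $u(k)\in\mathbb{R}^m$.
The $\sigma$-algebra $\mathcal{F}_k$ collects everything known when $u(k)$ is applied, including $w(0),\dots,w(k-1)$ and any randomization used so far.
\begin{assumption}
\label{ass:noise}
For every $k\in\mathbb{I}_{\geq0}$, the disturbance $w(k)$ is independent of $\mathcal{F}_k$ and has the same distribution as $-w(k)$.
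\end{assumption}
The distribution may be time-varying, discrete, multimodal, or heavy-tailed.
For polyhedra $\mathcal{U}$, $\mathcal{Z}$ and $p\in(0,1)$, we require
\begin{align}
\label{eq:constraints}
u(k)\in\mathcal{U},\quad \prob{(x(k),u(k))\in\mathcal{Z}}\geq p,\quad k\in\mathbb{I}_{\geq0}.
\end{align}

A \emph{tube feedback} is a sequence of maps $\kappa_k$ with values in a symmetric convex set $\mathcal{U}_\kappa\subseteq\mathbb{R}^m$.
It defines the \emph{reference process} $\bar{y}(k)=(\bar{e}(k),\bar{u}(k))$ through
\begin{subequations}
\label{eq:reference}
\begin{align}
\bar{e}(k+1)&=A\bar{e}(k)+B\bar{u}(k)+w(k),\quad \bar{e}(0)=0,\\
\bar{u}(k)&=\kappa_k(\bar{e}(0),\dots,\bar{e}(k)).
\end{align}
\end{subequations}
This is the error of an indirect feedback SMPC, and it can be analyzed or sampled offline.
A \emph{tube} is a sequence of nonempty closed symmetric convex sets $\mathcal{R}_k\subseteq\mathbb{R}^{n+m}$.
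The tightened constraints are the polyhedra
\begin{align}
\label{eq:tightening}
\overline{\mathcal{Z}}_k:=(\mathcal{Z}\ominus\mathcal{R}_k)\cap\big(\mathbb{R}^n\times(\mathcal{U}\ominus\mathcal{U}_\kappa)\big).
\end{align}

\subsection{Proposed SMPC formulation}
Fix an integer $s\geq1$ and let $M:=n+s$.
The controller stores $M$ \emph{copies} $\xi_j(k)\in\mathbb{R}^n$ with $\xi_j(0)=0$.
Their inputs are $\zeta_j(k):=\kappa_k(\xi_j(0),\dots,\xi_j(k))$.
We write $y_j:=(\xi_j,\zeta_j)$, $\Xi:=[\xi_1,\dots,\xi_M]\in\mathbb{R}^{n\times M}$, and
\begin{align*}
\mathcal{C}:=\{c\in\mathbb{R}^M\,|\,\|c\|_1\leq1,\ \|c\|_\infty\leq1/s\}.
\end{align*}
The optimization problem at time $k$ is
\begin{subequations}
\label{eq:MPC}
\begin{align}
\min_{z_{\cdot|k},v_{\cdot|k},c}\ &\mathcal{J}_k(z_{\cdot|k},v_{\cdot|k},c)\\
\label{eq:MPC_init}
\text{subject to }&z_{0|k}=x(k)-\Xi(k)c,\quad c\in\mathcal{C},\\
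&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\quad i\in\mathbb{I}_{[0,N-1]},\\
\label{eq:MPC_tight}
&(z_{i|k},v_{i|k})\in\overline{\mathcal{Z}}_{k+i},\quad i\in\mathbb{I}_{[0,N-1]},\\
&z_{N|k}\in\mathcal{X}_{\mathrm{f}},
\end{align}
\end{subequations}
with a polyhedral terminal set $\mathcal{X}_{\mathrm{f}}$.
For a convex quadratic cost $\mathcal{J}_k$ (Sec.~\ref{sec:performance}), this is a quadratic program (QP).
One time step consists of the following operations.
\begin{enumerate}
\item Compute a solution $(z^\star_{\cdot|k},v^\star_{\cdot|k},c^\star)$ of~\eqref{eq:MPC}.
\item \emph{Complete} the weights: find $c(k)\in\mathcal{C}$ with $\Xi(k)c(k)=\Xi(k)c^\star$ and $\|c(k)\|_1=1$ (Lemma~\ref{lem:completion}).
Let $\sigma_j(k)\in\{-1,1\}$ be the sign of $c_j(k)$, chosen freely at time $k$ if $c_j(k)=0$.
\item Apply
\begin{align}
\label{eq:u}
u(k)=v^\star_{0|k}+\textstyle\sum_{j=1}^Mc_j(k)\zeta_j(k).
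\end{align}
\item Measure $x(k+1)$, recover $w(k)$ from~\eqref{eq:system}, and set
\begin{align}
\label{eq:copies}
\xi_j(k+1)=A\xi_j(k)+B\zeta_j(k)+\sigma_j(k)w(k).
\end{align}
\end{enumerate}
The feedback $\kappa_k$ is evaluated only along the copies, never at the actual error.
The guarantees on feasibility and constraints below remain valid if Step~1 returns any feasible point.

\subsection{Completion and sign changes}
\begin{lemma}
\label{lem:completion}
For any $\Xi\in\mathbb{R}^{n\times(n+s)}$ and $c\in\mathcal{C}$, there is a $\hat{c}\in\mathcal{C}$ with $\Xi\hat{c}=\Xi c$ and $\|\hat{c}\|_1=1$.
\end{lemma}
\begin{proof}
If $\|c\|_1<1$, at most $s-1$ entries of $c$ have modulus $1/s$.
The remaining entries, of which there are at least $n+1$, support a nonzero vector in the null space of $\Xi$.
Move $c$ along this vector until either $\|c\|_1=1$ or one more entry reaches modulus $1/s$.
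This preserves $\Xi c$ and $c\in\mathcal{C}$.
After at most $s$ moves, $\|c\|_1=1$.
\end{proof}
\begin{lemma}
\label{lem:law}
Let Assumption~\ref{ass:noise} hold and let $\sigma_j(k)\in\{-1,1\}$ be $\mathcal{F}_k$-measurable.
Then the process $(y_j(k))_{k\geq0}$ has the same distribution as $(\bar{y}(k))_{k\geq0}$.
\end{lemma}
\begin{proof}
Given $\mathcal{F}_k$, the sign is fixed, so the conditional distribution of $\sigma_j(k)w(k)$ is the distribution of $w(k)$.
The earlier terms $\sigma_j(l)w(l)$, $l<k$, are $\mathcal{F}_k$-measurable.
Hence, the sequence $(\sigma_j(k)w(k))_{k\geq0}$ is independent with the same marginals as $(w(k))_{k\geq0}$.
The processes $y_j$ and $\bar{y}$ are the same function of these two sequences.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Closed-loop analysis}
\label{sec:theory}
We begin with recursive feasibility (Sec.~\ref{sec:feasible}).
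We then compare the closed-loop error with the reference process (Sec.~\ref{sec:error}), deduce the chance constraints (Sec.~\ref{sec:chance}), and show that the comparison is essentially optimal (Sec.~\ref{sec:price}).
The cost is treated last (Sec.~\ref{sec:performance}).

\subsection{Recursive feasibility}
\label{sec:feasible}
We use the usual condition on the terminal set.
\begin{assumption}
\label{ass:terminal}
For some matrix $K_{\mathrm{f}}$, the set $\mathcal{X}_{\mathrm{f}}$ is invariant under $A+BK_{\mathrm{f}}$, and $(z,K_{\mathrm{f}}z)\in\overline{\mathcal{Z}}_k$ for all $z\in\mathcal{X}_{\mathrm{f}}$, $k\in\mathbb{I}_{\geq0}$.
Problem~\eqref{eq:MPC} is feasible at $k=0$.
\end{assumption}
\begin{proposition}
\label{prop:feasible}
Let Assumption~\ref{ass:terminal} hold.
For every disturbance sequence and every $k\in\mathbb{I}_{\geq0}$, Problem~\eqref{eq:MPC} is feasible and $u(k)\in\mathcal{U}$.
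Moreover, at time $k+1$, constraint~\eqref{eq:MPC_init} admits each of the initial states
\begin{align}
\label{eq:segment}
z_{0|k+1}=(1-\lambda)z^\star_{1|k}+\lambda x(k+1),\quad\lambda\in[0,1].
\end{align}
\end{proposition}
\begin{proof}
Suppose that~\eqref{eq:MPC} is feasible at time $k$.
Completion ensures $\sum_jc_j(k)\sigma_j(k)=1$.
With~\eqref{eq:MPC_init}, \eqref{eq:u}, and~\eqref{eq:copies}, this gives
\begin{align}
x(k+1)-z^\star_{1|k}&=\textstyle\sum_jc_j(k)\big(A\xi_j(k)+B\zeta_j(k)\big)+w(k)\nonumber\\
&=\Xi(k+1)c(k).\label{eq:key}
\end{align}
Hence, $c=(1-\lambda)c(k)\in\mathcal{C}$ yields~\eqref{eq:segment}.
By Assumption~\ref{ass:terminal}, the weights $c(k)$ and the shifted nominal inputs, extended by $K_{\mathrm{f}}z^\star_{N|k}$, are feasible at time $k+1$.
We call this point the \emph{candidate}.
Finally, the sum in~\eqref{eq:u} lies in the symmetric convex set $\mathcal{U}_\kappa$, and $v^\star_{0|k}\in\mathcal{U}\ominus\mathcal{U}_\kappa$.
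\end{proof}

\subsection{Reference and closed-loop error}
\label{sec:error}
The closed-loop error in state and input is
\begin{align}
\label{eq:error}
y(k):=(x(k),u(k))-(z^\star_{0|k},v^\star_{0|k})=\textstyle\sum_jc_j(k)y_j(k).
\end{align}
The next theorem is our counterpart of~\cite[Prop.~3]{kohler2022}.
\begin{theorem}
\label{thm:error}
Let Assumptions~\ref{ass:noise} and~\ref{ass:terminal} hold and let $\mathbb{T}\subseteq\mathbb{I}_{\geq0}$ be nonempty.
For any tube feedback and any closed symmetric convex sets $\mathcal{S}_k\subseteq\mathbb{R}^{n+m}$,
\begin{multline}
\label{eq:risk}
\prob{\exists k\in\mathbb{T}:\,y(k)\notin\mathcal{S}_k}\\
\leq(n+s)\,\prob{\exists k\in\mathbb{T}:\,\bar{y}(k)\notin\mathcal{S}_k}.
\end{multline}
For any even convex functions $\varphi_k:\mathbb{R}^{n+m}\to[0,\infty]$,
\begin{align}
\label{eq:convex}
\mathbb{E}\Big[\sup_{k\in\mathbb{T}}\varphi_k(y(k))\Big]\leq\Big(1+\frac{n}{s}\Big)\mathbb{E}\Big[\sup_{k\in\mathbb{T}}\varphi_k(\bar{y}(k))\Big].
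\end{align}
\end{theorem}
\begin{proof}
By~\eqref{eq:error}, $y(k)$ is a convex combination of the points $\sigma_j(k)y_j(k)$ with weights $|c_j(k)|\leq1/s$.
Thus, $y(k)\notin\mathcal{S}_k$ implies $y_j(k)\notin\mathcal{S}_k$ for some $j$.
A union bound over the copies and Lemma~\ref{lem:law} give~\eqref{eq:risk}.
Likewise,
\begin{align*}
\varphi_k(y(k))\leq\sum_{j=1}^M|c_j(k)|\varphi_k(y_j(k))\leq\frac1s\sum_{j=1}^M\sup_{l\in\mathbb{T}}\varphi_l(y_j(l))
\end{align*}
for all $k\in\mathbb{T}$.
Take the supremum and the expectation, and apply Lemma~\ref{lem:law}.
\end{proof}

\subsection{Tightened constraints and chance constraint satisfaction}
\label{sec:chance}
The tube can now be designed from the reference process alone.
\begin{assumption}
\label{ass:tube}
For each $k\in\mathbb{I}_{\geq0}$, one of the following holds:
\begin{enumerate}
\item[(a)] $\prob{\bar{y}(k)\notin\mathcal{R}_k}\leq(1-p)/(n+s)$;
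\item[(b)] $\expect{\varphi_k(\bar{y}(k))}\leq(1-p)/(1+n/s)$ for some even convex $\varphi_k\geq0$ with $\varphi_k\geq1$ outside $\mathcal{R}_k$.
\end{enumerate}
\end{assumption}
\begin{proposition}
\label{prop:chance}
Under Assumptions~\ref{ass:noise}--\ref{ass:tube}, the closed loop satisfies~\eqref{eq:constraints}.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:feasible} covers the hard constraint.
By~\eqref{eq:tightening} and~\eqref{eq:MPC_tight}, $y(k)\in\mathcal{R}_k$ implies $(x(k),u(k))\in\mathcal{Z}$.
With $\mathbb{T}=\{k\}$, the bound $\prob{y(k)\notin\mathcal{R}_k}\leq1-p$ follows from~\eqref{eq:risk} in case~(a), and from~\eqref{eq:convex} and Markov's inequality in case~(b).
\end{proof}
Condition~(a) needs no moments, and $s=1$ is the best choice for it.
Condition~(b) covers symmetric tubes obtained from Chebyshev bounds, Chernoff bounds, or the conditional value-at-risk~\cite{nemirovski2006}.
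For these, the loss vanishes as $s$ grows.

Condition~(b) also gives a dimension-free bound for exact quantile tubes with regular tails.
Let $\gamma$ be the gauge function of $\mathcal{R}_k$.
Suppose that $G(t):=\prob{\gamma(\bar{y}(k))>t}$ is log-concave on $\mathbb{R}$ and that $\varepsilon:=G(1)\in(0,1)$.
A supporting line of $\log G$ at $t=1$ gives $G(t)\leq\varepsilon\exp(-h(t-1))$ with some $h>0$.
For $\varphi_k=\max\{0,1+h(\gamma-1)\}$, we obtain
\begin{align*}
\expect{\varphi_k(\bar{y}(k))}=h\int_{1-1/h}^\infty G(t)\,\mathrm{d}t\leq\exp(1)\,\varepsilon.
\end{align*}
Hence, $\prob{y(k)\notin\mathcal{R}_k}\leq2.72\,(1+n/s)\,\varepsilon$ in this case.

\subsection{The optimal risk factor}
\label{sec:price}
The factor $n+1$ comes from a union bound, so one may suspect that a better controller avoids it.
To settle this, we separate the error dynamics from the optimizer.
In any scheme with the initial state~\eqref{eq:segment}, the errors $e(k)=x(k)-z^\star_{0|k}$ and $\tilde{u}(k)=u(k)-v^\star_{0|k}$ satisfy
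\begin{subequations}
\label{eq:game}
\begin{align}
e(k)&=(1-\lambda_k)e^-(k),\qquad e^-(0)=0,\\
e^-(k+1)&=Ae(k)+B\tilde{u}(k)+w(k).
\end{align}
\end{subequations}
At time $k$, an \emph{initialization rule} first selects $\lambda_k\in\Lambda\subseteq[0,1]$ based on the past and on $e^-(k)$.
A \emph{controller} then selects $\tilde{u}(k)$.
It knows $\lambda_k$, may use unlimited memory, and may randomize.
\begin{definition}
\label{def:price}
The \emph{risk factor} $C_\Lambda(n)$ is the infimum of all $C$ with the following property.
Consider any system with $n$ states that satisfies Assumption~\ref{ass:noise}, any tube feedback, and any tube with $\sup_k\prob{\bar{y}(k)\notin\mathcal{R}_k}\leq\varepsilon$.
Then some controller ensures
\begin{align*}
\textstyle\sup_k\prob{(e(k),\tilde{u}(k))\notin\mathcal{R}_k}\leq C\varepsilon
\end{align*}
for every initialization rule with values in $\Lambda$.
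\end{definition}
\begin{theorem}
\label{thm:price}
For every $n\geq1$,
\begin{align*}
C_{\{0,1\}}(n)=2,\qquad\max\{2,n-4\}\leq C_{[0,1]}(n)\leq n+1.
\end{align*}
The upper bounds are achieved with $\tilde{u}(k)\in\mathcal{U}_\kappa$.
The lower bounds hold already for Schur stable $A$ and i.i.d. disturbances with finite support.
\end{theorem}
\begin{proof}
\textbf{Part I: Upper bound for $[0,1]$.}
Take $s=1$ and $c(-1)=0$.
Let $c(k)$ be a completion of $(1-\lambda_k)c(k-1)$, apply $\tilde{u}(k)=\sum_jc_j(k)\zeta_j(k)$, and use~\eqref{eq:copies}.
As in~\eqref{eq:key}, $e(k)=\Xi(k)c(k)$, and the proof of~\eqref{eq:risk} applies.

\textbf{Part II: Upper bound for $\{0,1\}$.}
Use two copies with the constant weights $(1/2,-1/2)$, driven by $w$ and $-w$, respectively.
Whenever $\lambda_k=1$, select one copy by a new fair coin and overwrite the other with it, including its history.
The two copies then agree, which matches $e(k)=0$.
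By induction, $(e(k),\tilde{u}(k))=(y_1(k)-y_2(k))/2$ for all $k$.

Let $H_j(k)$ be the disturbance history stored in copy $j$ after this operation.
We claim that, for every bounded measurable $\psi$,
\begin{multline}
\label{eq:average}
\expect{\psi(H_1(k))+\psi(H_2(k))}\\
=2\,\expect{\psi(w(0),\dots,w(k-1))}.
\end{multline}
This is trivial for $k=0$.
Given $\mathcal{F}_k$, the term appended to either history has the distribution of $w(k)$.
Applying~\eqref{eq:average} to the function $H\mapsto\expect{\psi(H,w(k))}$ proves the claim at time $k+1$ before overwriting.
The coin is independent of the histories and of $\lambda_{k+1}$, so overwriting does not change the expected sum.
This proves~\eqref{eq:average}.
The pair $(e(k),\tilde{u}(k))$ can leave $\mathcal{R}_k$ only if one of the copies does, and by~\eqref{eq:average} the probabilities of these two events add up to at most $2\varepsilon$.

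\textbf{Part III: Lower bound $2$.}
Let $A=1/2$ and $B=0$.
Let $w$ be symmetric, with $|w|=4$ with probability $2\varepsilon$ and $|w|=1$ otherwise.
Take $\mathcal{R}_2=\{|e|\leq7/2\}$ and no restriction at other times.
The reference $\bar{e}(2)=w(0)/2+w(1)$ leaves the tube exactly when $|w(1)|=4$ and $w(0)$, $w(1)$ have the same sign.
This has probability $\varepsilon$.
For $\lambda_1=1$ and $\lambda_2=0$, the error $e(2)=w(1)$ leaves the tube with probability $2\varepsilon$ under any controller.
Adding unused states gives the bound for every $n$ and both sets $\Lambda$.

\textbf{Part IV: Lower bound $n-4$.}
For $n\leq5$, this follows from Part~III.
For $n\geq6$, see Appendix~\ref{app:lower}.
\end{proof}

\subsection{Performance analysis}
\label{sec:performance}
Consider the stage cost $\ell(x,u)=\|(x,u)\|_W^2$ with $W\succeq0$.
For a static feedback $\bar{u}=\kappa(\bar{e})$, let $\mu_i(\xi)$ be the mean of $\bar{y}(i)$ when~\eqref{eq:reference} starts at $\xi$.
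\begin{assumption}
\label{ass:cost}
The disturbances are i.i.d., the tube feedback is static, and $A+BK_{\mathrm{f}}$ is Schur.
For all $\xi$, the means $\mu_i(\xi)$ exist and $V(\xi):=\sum_{i\geq0}\|\mu_i(\xi)\|_W^2<\infty$.
Moreover, $\sup_k\expect{V(\bar{e}(k))}<\infty$.
\end{assumption}
For example, the conditions on $V$ hold if $w$ is symmetric with finite variance, $\kappa$ is odd and Lipschitz, and $\xi\mapsto A\xi+B\kappa(\xi)$ is a contraction in some norm.
Indeed, $\mu_i(0)=0$ by symmetry, trajectories with the same disturbances converge exponentially, and $\bar{e}$ has bounded second moments.

As in~\cite{hewing2020,kohler2022}, we penalize the mean prediction from the measured state:
\begin{align}
\label{eq:cost}
\mathcal{J}_k(z,v,c):=\sum_{i=0}^\infty\Big\|(z_i,v_i)+\sum_{j=1}^Mc_j\mu_i(\xi_j(k))\Big\|_W^2,
\end{align}
where the nominal trajectory continues with $v_i=K_{\mathrm{f}}z_i$ for $i\geq N$.
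This is a convex quadratic form in the finitely many decision variables.
For nonlinear $\kappa$, completion can change its value, so we add a \emph{safeguard} to Step~2 for $k\geq1$: if the completed solution costs more than the candidate, use the candidate instead.
Define
\begin{align*}
\ell_\kappa&:=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\expect{\ell(\bar{e}(k),\bar{u}(k))},\\
D(\xi)&:=\sum_{i=0}^\infty\expect{\|\mu_i(A\xi+B\kappa(\xi)+w)-\mu_{i+1}(\xi)\|_W^2},
\end{align*}
and $D_{\min}:=\inf_\xi D(\xi)\geq0$.
\begin{proposition}
\label{prop:performance}
Let Assumptions~\ref{ass:noise}, \ref{ass:terminal}, and~\ref{ass:cost} hold.
With the cost~\eqref{eq:cost} and the safeguard,
\begin{align*}
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\expect{\ell(x(k),u(k))}\leq\ell_\kappa+\frac ns(\ell_\kappa-D_{\min}).
\end{align*}
\end{proposition}
The proof is in Appendix~\ref{app:performance}.
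In particular, the average cost is at most $1+n/s$ times that of the tube feedback.

For a stabilizing linear feedback $\kappa(\xi)=K\xi$, the cost~\eqref{eq:cost} depends on $c$ only through $\Xi c$, so the safeguard is never used.
In this case $V(\xi)=\|\xi\|_P^2$ for some $P\succeq0$, and $D\equiv\tr{P\Sigma_{\mathrm{w}}}=\ell_\kappa$, where $\Sigma_{\mathrm{w}}$ is the disturbance variance.
For purely quadratic costs, we thus recover the bound of~\cite[Prop.~5]{kohler2022} for every $s$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and comparison}
\label{sec:discussion}
We compare the scheme with its closest relatives, illustrate the role of the copies, and delimit the results.

\subsubsection{Comparison to interpolating SMPC}
For linear feedback, \eqref{eq:u} reads $u=v^\star_{0|k}+K(x-z^\star_{0|k})$.
Restricting $c$ to $(1-\lambda)c(k-1)$, $\lambda\in[0,1]$, then gives the initialization and control law of~\cite{kohler2022}.
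Under their unimodality assumption, the factor $1$ proved there is better than~\eqref{eq:risk}.
Theorem~\ref{thm:error} extends the guarantee to all other tube feedbacks and symmetric disturbances.
It also allows a larger set of initial states.
It was noted in~\cite[Rk.~2]{kohler2023} that a segment is much more restrictive than the initial set of robust tube MPC~\cite{mayne2005}.
The polytope $x(k)-\Xi(k)\mathcal{C}$ has full dimension whenever the copies span $\mathbb{R}^n$.

\subsubsection{Comparison to indirect feedback SMPC}
For $s=1$, fixing $c=(1,0,\dots,0)$ gives indirect feedback with a general tube controller, as in~\cite{hewing2019}.
Under Assumption~\ref{ass:noise}, any such design with symmetric convex sets can therefore be given an optimized initial state, provided that it remains feasible at the smaller risk level of Assumption~\ref{ass:tube}.

This includes plants that are not Schur stable.
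Suppose that $(A,B)$ is stabilizable, $A$ is Lyapunov stable, and $w$ is i.i.d. and symmetric with a finite fourth moment.
By~\cite{ramponi2010}, some bounded history-dependent feedback achieves $\Gamma:=\sup_k\expect{\|\bar{e}(k)\|^2}<\infty$.
The tube $\{\|e\|^2\leq(1+n/s)\Gamma/(1-p)\}$ then satisfies Assumption~\ref{ass:tube}(b).
If $\mathcal{Z}$ constrains only the state and the constraints leave room for Assumption~\ref{ass:terminal}, we obtain interpolation, hard input bounds, and chance constraints together under unbounded disturbances.
The hard input designs for unbounded disturbances in~\cite{kohler2022,karam2026a} require a Schur stable plant.

\subsubsection{Illustrative example}
Simply inserting a nonlinear feedback into the control law of~\cite{kohler2022} gives no finite factor.
Take $A=B=1$, $w=\pm1$ with equal probabilities, and let $\kappa(e)$ be $-3e/2$ saturated to $[-1,1]$.
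Then $\bar{e}(k+1)=w(k)$, and the reference never leaves $\mathcal{R}=[-1,1]^2$.
Suppose $w(0)=1$ and $\lambda_1=1/2$, so that $e(1)=1/2$.
The input $\kappa(1/2)=-3/4$ leads to $e^-(2)=w(1)-1/4$.
The case $w(0)=-1$ is symmetric, so with $\lambda_2=0$ the risk rises from $0$ to $1/2$.

In the proposed scheme with $s=1$ and positive initial signs, $\xi_1(1)=\xi_2(1)=1$.
Completion represents $e(1)=1/2$ by, say, $c=(3/4,-1/4)$.
The tube input is $-1/2$, and $e^-(2)=w(1)$.
By Theorem~\ref{thm:error}, the risk stays zero at all times.

\subsubsection{On the assumptions}
Symmetry of the disturbances cannot be replaced by a zero mean.
Let $A=-1/2$, $B=0$, and $\delta\in(0,1/2)$.
Let $w=1$ with probability $1-\delta$ and $w=-(1-\delta)/\delta$ otherwise.
Then $|\bar{e}(2)|\leq1/2$ with probability at least $1-2\delta$.
For $\lambda_1=1$ and $\lambda_2=0$, however, $|e(2)|=|w(1)|\geq1$ surely.
Hence, no finite factor holds for the unchanged tube.

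The bound $n-4$ concerns tube containment under all initialization rules, which is the type of guarantee given in~\cite[Prop.~3]{kohler2022}.
It does not say that a particular cost function produces the worst rule.
Its proof uses discrete disturbances and time-varying tubes, some of which have empty interior.
We do not know whether Gaussian disturbances admit a dimension-free factor for every tube feedback.

Finally, for nonlinear $\kappa$, Proposition~\ref{prop:performance} presumes that the means $\mu_i$ are evaluated exactly.
Approximating them does not affect feasibility or the constraints, since those results hold for any cost.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}
For linear systems with independent symmetric disturbances and symmetric convex tubes, optimizing the initial state requires neither a linear tube feedback nor unimodality.
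Sign-changed copies of the error transfer the guarantees of any causal feedback, including hard input bounds, to an SMPC based on one QP.
In the worst case over this class, the best possible risk factor is $n+O(1)$ for continuous interpolation and exactly $2$ for binary resets.
For tubes certified by even convex risk functions, the factor can be brought arbitrarily close to $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof - lower bound in Theorem~\ref{thm:price}}
\label{app:lower}
Let $d:=n-4\geq2$ and $\varepsilon\in(0,1/d)$.
In the construction, the reference moves one token among $d$ positions, and each position is periodically forbidden with probability $\varepsilon$.
Interpolation forces every controller to split the token.
The tube prevents the number of occupied positions from decreasing and eventually spreads the pieces over all $d$ positions.

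\begin{proof}
\textbf{Part I: System.}
Write $e=(q,f,b)\in\mathbb{R}^{d+1}\times\mathbb{R}\times\mathbb{R}^2$, with the entries of $q$ indexed by $0,\dots,d$.
Choose unit vectors $\beta_{r,j}\in\mathbb{R}^2$, $r\in\mathbb{I}_{[1,d]}$, $j\in\mathbb{I}_{[0,d]}$, such that all points $\pm\beta_{r,j}$ are distinct.
The disturbances are i.i.d. copies of $(0,0,\sigma\beta_{r,j})$, where $\sigma,r,j$ are independent, $\sigma$ is uniform on $\{-1,1\}$, $r$ is uniform on $\mathbb{I}_{[1,d]}$, and $\prob{j=i}=\varepsilon$ for each $i\in\mathbb{I}_{[1,d]}$.
Let $m=d+2$, $A=0$, and $B=[I~0]^\top$, so that
\begin{align*}
e^-(k+1)=(\tilde{u}(k),\sigma\beta_{r,j}).
\end{align*}
Thus, the controller writes $(q,f)$, and $b$ displays a new \emph{letter} $(\sigma,r,j)$ that is independent of all earlier decisions.

A \emph{token} $(i,g)$ has a position $i\in\mathbb{I}_{[0,d]}$ and a mark $g\in\{-1,0,1\}$.
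It is encoded by $\pi(i,g):=(\delta_i,g)\in\mathbb{R}^{d+2}$, where $\delta_i$ is the unit vector of position $i$.
Position $0$ serves as a buffer.
For $t\in\mathbb{I}_{[1,d+1]}$, let
\begin{align*}
\mathcal{T}_t:=\{(i,0)\,|\,0\leq i<t\}\cup\{(i,\pm1)\,|\,t\leq i\leq d\}.
\end{align*}

\textbf{Part II: Tube and reference.}
Time is divided into rounds of $d+3$ steps: merge, mark, erase, and sweeps $t=1,\dots,d$.
We write points of the tube as $((q,f),b,\tilde{u})$.
Below, $\tau$ ranges over $\{-1,1\}$ and $(\sigma,r,j)$ over all letters.

\emph{Merge.} The tube is the subspace
\begin{align}
\label{eq:merge}
\tilde{u}=\big((0,q_0+q_1,q_2,\dots,q_d),0\big).
\end{align}
As the only exception, $\mathcal{R}_0$ is the whole space.

\emph{Mark.} The tube is
\begin{align}
\label{eq:mark}
\conv\big\{\big(\tau\pi(i,0),\sigma\beta_{r,j},\sigma\pi(i,\sigma\tau)\big)\,\big|\,i\in\mathbb{I}_{[1,d]},\,i\neq j\big\}.
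\end{align}

\emph{Erase and sweep.} The tube is
\begin{align}
\label{eq:move}
\conv\big\{\big(\tau\pi(o),\sigma\beta_{r,j},\tau\pi(F_r(o))\big)\,\big|\,o\in\mathcal{T}\big\}.
\end{align}
In the erase step, $\mathcal{T}=\mathcal{T}_1$, the map $F_1$ changes every mark $-1$ to $+1$, and $F_r$ is the identity for $r\neq1$.
In sweep $t$, $\mathcal{T}=\mathcal{T}_t$, and $F_r:\mathcal{T}_t\to\mathcal{T}_{t+1}$ first exchanges the positions $t$ and $\max\{t,r\}$ and then maps
\begin{align*}
(0,0)\mapsto(t,0),\quad(t,+1)\mapsto(t,0),\quad(t,-1)\mapsto(0,0),
\end{align*}
leaving all other tokens unchanged.

Changing the signs of both $\tau$ and $\sigma$ negates each generator in~\eqref{eq:mark} and~\eqref{eq:move}.
Hence, all these sets are closed, symmetric, and convex.

The reference feedback starts with $\bar{u}(0)=\pi(1,0)$.
From then on, $(q,f)$ encodes a single signed token.
The feedback applies~\eqref{eq:merge} or the transition listed in~\eqref{eq:mark} or~\eqref{eq:move}, and uses the formula in~\eqref{eq:mark} also when $i=j$.
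It can leave the tube only in that last case, which has probability $\varepsilon$ at each mark step.

\textbf{Part III: One round under an arbitrary controller.}
The initialization rule uses $\lambda_k=0$, except at merge steps with $k>0$ before which the tube has not been left.
In this part, assume that the tube is not left.

At mark, erase, and sweep steps, $b$ is an extreme point of the unit disc.
Any convex combination that represents $(e,\tilde{u})$ therefore uses only generators with the current letter.
In particular, the input at a mark step is $\sigma$ times a convex combination of encoded tokens $(i,\pm1)$, $i\geq1$.
Let $\nu'$ be the resulting probability vector on the positions $1,\dots,d$.

At each following erase or sweep step, the entries of $q$ add up to $1$ or $-1$, so only generators with that value of $\tau$ appear.
Thus, $(q,f)$ is $\tau$ times the mean encoding of some distribution on $\mathcal{T}_t$, and $\tilde{u}$ is $\tau$ times the mean encoding of its image under $F_r$.
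The mass at each position is determined by $q$.
The total masses $m^\pm$ of the marks $\pm1$ are determined by
\begin{align*}
m^++m^-=\textstyle\sum_{i\geq t}\tau q_i,\qquad m^+-m^-=\tau f.
\end{align*}
The controller can only choose how the marks are allocated to the positions.

Let $i_t$ be the original position that sweep $t$ moves to position $t$, so that $(i_1,\dots,i_d)$ is a permutation.
Let $a_t^\pm\geq0$ be its masses with marks $\pm1$ in that step.
Sweep $t$ lowers $m^\pm$ by $a_t^\pm$, and no marked mass remains after sweep $d$.
Hence,
\begin{align}
\label{eq:balance}
a_t^++a_t^-=\nu'_{i_t},\qquad\textstyle\sum_{t=1}^da_t^\pm=m^\pm_0,
\end{align}
where $m_0^\pm$ are the masses after the erase step.
The mass $a_t^+$ stays at position $t$.
The mass $a_t^-$ passes through the buffer to position $t+1$, or, for $t=d$, to position $1$ at the next merge.
Applied to the state before interpolation, the map~\eqref{eq:merge} thus gives $\pm((0,\nu^{\mathrm{new}}),0)$ with the probability vector
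\begin{align}
\label{eq:new}
\nu^{\mathrm{new}}_t=a_t^++a_{t-1}^-,\qquad a_0^-:=a_d^-.
\end{align}
All of this also holds in the first round, for any $\tilde{u}(0)$.

Now consider a later round.
Let $\tau_0((0,\nu),0)$ be the result of the previous round and let $S:=\supp\nu$.
At the merge step, the initialization rule selects
\begin{align*}
\lambda:=\tfrac12\min_{i\in S}\nu_i\in(0,\tfrac12].
\end{align*}
The mark step then starts from $(1-\lambda)\tau_0((0,\nu),0)$.
Let $\alpha_i^\pm\geq0$ be the weights of the generators in~\eqref{eq:mark} with $\tau=\pm\tau_0$.
They satisfy
\begin{align*}
\alpha^+-\alpha^-=(1-\lambda)\nu,\qquad\alpha^++\alpha^-=\nu',
\end{align*}
and $\alpha_j^\pm=0$ if $j\geq1$.
Since $\nu'$ has mass one, $\alpha^-$ has mass $\lambda/2$.
We conclude:
\begin{enumerate}
\item[(i)] If $j\in S$, the tube is left at the mark step.
\item[(ii)] After the mark step, the mark $-\sigma\tau_0$ has mass $\lambda/2$.
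\item[(iii)] For $i\in S$, we have $\nu'_i\geq(1-\lambda)\nu_i\geq\lambda$.
\end{enumerate}
By~(ii), one of the two masses $m_0^\pm$ is at most $\lambda/2$, whether or not the marks are erased.
Let $g$ be the other mark.
By~\eqref{eq:balance} and~(iii), $a_t^g>0$ whenever $i_t\in S$.
In~\eqref{eq:new}, these $|S|$ masses reach distinct positions.
Therefore,
\begin{align}
\label{eq:monotone}
|\supp\nu^{\mathrm{new}}|\geq|S|.
\end{align}

\textbf{Part IV: Growth of the support.}
Suppose $|S|<d$ at the start of a round.
We claim that, with conditional probability at least $\rho:=1/(2d^{d+1})$, the tube is left during the round or~\eqref{eq:monotone} is strict.
We prescribe letters one after another, based on the past, that force this outcome.
First, require $\sigma=\tau_0$ at the mark step, which has probability $1/2$.
The controller then fixes $\nu'$, and $\supp\nu'\supseteq S$ by~(iii).

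If $\supp\nu'\neq S$, require $r=1$ at the erase step.
Then all $a_t^-$ vanish, so $\nu^{\mathrm{new}}$ is a permutation of $\nu'$ and the support grows.

If $\supp\nu'=S$, require $r=2$ at the erase step, so that $m_0^-=\lambda/2$.
Any position that has not yet been swept can be selected as $i_t$ by a suitable value of $r$.
Select positions in $S$ until the controller first chooses $a_t^->0$.
This happens at some $t\leq|S|<d$, because $m_0^->0$ and the positions outside $S$ carry no mass.
The number $a_t^-$ is, up to sign, the buffer entry of the input, so it is fixed before the next letter is drawn.
Select $i_{t+1}\notin S$.
Then $\nu^{\mathrm{new}}_{t+1}\geq a_t^->0$.
In addition, $\nu^{\mathrm{new}}_l\geq a_l^+>0$ for the $|S|$ indices $l$ with $i_l\in S$, and $t+1$ is not among them.
Again, the support grows.

We have prescribed one sign and at most $d+1$ values of $r$, each of the latter with conditional probability $1/d$.
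This proves the claim.

\textbf{Part V: Conclusion.}
By Part~IV and~\eqref{eq:monotone}, any block of $d$ rounds after the first round ends with $|S|=d$, or with the tube having been left, with conditional probability at least $\rho^d$.
Fix $L\geq1$ and let $k_L:=(1+Ld)(d+3)+1$ be the mark step that follows the first round and $L$ such blocks.
Neither $\rho$ nor $k_L$ depends on $\varepsilon$.

Let $C$ have the property in Definition~\ref{def:price} and take the corresponding controller.
It leaves the tube before time $k_L$ with probability at most $k_LC\varepsilon$.
With probability at least $1-(1-\rho^d)^L-k_LC\varepsilon$, it therefore reaches time $k_L$ without an exit and with $|S|=d$.
The letter at time $k_L$ is independent of this event, and $j\geq1$ with probability $d\varepsilon$.
By~(i),
\begin{align*}
C\varepsilon\geq d\varepsilon\big(1-(1-\rho^d)^L-k_LC\varepsilon\big).
\end{align*}
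Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $L\to\infty$.
This gives $C\geq d=n-4$.
\end{proof}

\subsection{Proof - Proposition~\ref{prop:performance}}
\label{app:performance}
\begin{proof}
\textbf{Part I: Expected decrease.}
Let $J(k)\geq0$ be the cost~\eqref{eq:cost} of the solution implemented at time $k$.
By~\eqref{eq:error}, its term $i=0$ equals $\ell(x(k),u(k))$.
Define
\begin{align*}
\Delta_{ij}:=\mu_i(\xi_j(k+1))-\mu_{i+1}(\xi_j(k)).
\end{align*}
Given $\mathcal{F}_k$, the disturbance $\sigma_j(k)w(k)$ has the distribution of $w$.
By the Markov property, $\expect{\Delta_{ij}|\mathcal{F}_k}=0$ and $\sum_i\expect{\|\Delta_{ij}\|_W^2|\mathcal{F}_k}=D(\xi_j(k))$.
The vector in term $i$ of the candidate's cost is the vector in term $i+1$ of $J(k)$ plus $\sum_jc_j(k)\Delta_{ij}$.
Since $\|c(k)\|_1=1$, convexity gives
\begin{align*}
\big\|\textstyle\sum_jc_j(k)\Delta_{ij}\big\|_W^2\leq\sum_j|c_j(k)|\,\|\Delta_{ij}\|_W^2.
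\end{align*}
By the safeguard, $J(k+1)$ is at most the candidate's cost.
Hence,
\begin{align*}
&\expect{J(k+1)|\mathcal{F}_k}-J(k)+\ell(x(k),u(k))\\
&\quad\leq\textstyle\sum_j|c_j(k)|D(\xi_j(k))\\
&\quad\leq D_{\min}+\tfrac1s\textstyle\sum_j\big(D(\xi_j(k))-D_{\min}\big).
\end{align*}
By Lemma~\ref{lem:law}, the last expression has the expectation
\begin{align}
\label{eq:drift}
D_{\min}+(1+n/s)\big(\expect{D(\bar{e}(k))}-D_{\min}\big).
\end{align}

\textbf{Part II: Averaging.}
Splitting each term of $V$ into squared mean and variance gives
\begin{align*}
\expect{V(A\xi+B\kappa(\xi)+w)}=V(\xi)-\ell(\xi,\kappa(\xi))+D(\xi).
\end{align*}
Evaluate this along the reference process.
Since $\expect{V(\bar{e}(k))}$ is bounded and $\ell(\xi,\kappa(\xi))\leq V(\xi)$, all expectations are finite, and telescoping yields
\begin{align*}
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\expect{D(\bar{e}(k))}=\ell_\kappa.
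\end{align*}
Take expectations in Part~I, sum over $k<T$, and use~\eqref{eq:drift}, $J(T)\geq0$, and $J(0)<\infty$.
Dividing by $T$ and letting $T\to\infty$ proves the claim.
\end{proof}

\end{document}
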